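\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb E}
\def\ind{\mathbb I}
\def\Var{{\rm Var}}
\def\Poi{{\rm Poi}}
\def\TV{{\rm TV}}
\def\eps{\varepsilon}
\def\hd{\widehat d}
\def\cH{{\cal H}}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}
\title{Minimax Rates of Refuting Approximate Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A claimed differential privacy guarantee can be checked by estimating $\delta$ from samples and comparing the estimate with the claim. Liu and Oh showed that estimation to accuracy $\alpha$ on $S$ outputs takes of order $e^\eps S/(\alpha^2\ln S)$ samples. We ask how the cost of the check depends on the claim being checked. We determine, up to universal constants, how many samples are needed to distinguish a claimed guarantee $(\eps_0,\delta_0)$ from a violation $(\eps_1,\delta_1)$, whenever $\delta_1\le1/2$ and $\delta_1-\delta_0$ is small compared with $\min\{1,\eps_0\}$. For strong claims, estimation is suboptimal. Against a claim of pure privacy, the effective sample size for detecting small violations is $n\ln^3S$, whereas for estimation it is $n\ln S$. No auditor that has to exhibit a violating event can achieve this gain. The optimal test is an unbiased estimate of an explicit one-sided approximation of the privacy divergence.
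\end{abstract}

\section{Introduction}

A differentially private mechanism is released together with a claim about its privacy parameters. Proofs and implementations both contain mistakes, so one would like to check the claim by running the mechanism. Liu and Oh \cite{LO19} proposed to estimate the smallest $\delta$ that the mechanism satisfies at a given $\eps$, and to compare it with the claimed value. They found the minimax rate of this estimation problem.

An estimator makes no use of the claim, yet the claims made in practice are of a special kind. The claimed $\delta$ is zero or tiny, and a faulty mechanism often violates the claim at a larger $\eps$ as well. We show that each of these features lowers the cost of an audit, and we find by how much.

\bigskip\noindent{\bf Problem formulation.}
Fix a query and two neighboring databases. Let $P=[p_1,\ldots,p_S]$ and $Q=[q_1,\ldots,q_S]$ be the two output distributions, with $S\ge3$. As in \cite{LO19}, define the approximate DP divergence
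\[
d_\eps(P\|Q)\;\triangleq\;\sum_{i=1}^S[p_i-e^\eps q_i]^+ .
\]
A mechanism is $(\eps,\delta)$-differentially private (DP) exactly when this is at most $\delta$ for every ordered pair of neighbors. We use Poisson sampling: the auditor sees independent counts $X_i\sim\Poi(np_i)$ and $Y_i\sim\Poi(nq_i)$. Given $0\le\eps_0\le\eps_1$ and $0\le\delta_0<\delta_1\le1$, it must decide between
\begin{equation}\label{eq:test}
\cH_0:\ d_{\eps_0}(P\|Q)\le\delta_0\qquad\text{and}\qquad \cH_1:\ d_{\eps_1}(P\|Q)\ge\delta_1 .
\end{equation}
Let $n^*$ be the infimum of those $n$ for which some test has both error probabilities at most $1/3$. Put
\[
\alpha=\delta_1-\delta_0,\qquad \eta=\eps_1-\eps_0,\qquad \ell=1+\min\{\ln(\delta_1/\delta_0),\ \ln S\}.
\]

\bigskip\noindent{\bf Contributions.}
We prove that
\begin{equation}\label{eq:main}
n^*\;\asymp\;\Psi\;\triangleq\;\frac{e^{\eps_0}S}{\alpha\ln S}\Big(1+\frac1{(\alpha+\eta)\,\ell^2}\Big)+\frac{\delta_1}{\alpha^2}.
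\end{equation}
The upper bound always holds (Section~\ref{sec:ub}). The lower bound holds when $\delta_1\le1/2$ and $\alpha\le c_0\min\{1,\eps_0\}$ (Section~\ref{sec:lb}). All constants are universal, and no relation between $n$ and $S$ is assumed. Three special cases are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
claim & gap in $\eps$ & $n^*/(e^{\eps_0}S)$\\ \midrule
$\delta_0\ge\delta_1/2$ & $\eta=0$ & $1/(\alpha^2\ln S)$\\
$\delta_0\le\delta_1/S$ & $\eta=0$ & $1/(\alpha\ln S)+1/(\alpha^2\ln^3S)$\\
$\delta_0\le\delta_1/S$ & $\eta\ge1/\ln^2S$ & $1/(\alpha\ln S)$\\
\bottomrule
\end{tabular}
\end{center}
The first row is the estimation rate, which \cite{LO19} attains for $\ln n\lesssim\ln S$ with constants depending on $\eps$. The second row includes pure DP, and beats estimation by a factor of up to $\ln^2S$. By the third row, a gap of $1/\ln^2S$ in $\eps$ makes a violation of pure DP as easy to detect as an arbitrarily large gap does. Section~\ref{sec:conseq} turns the test into a lower confidence bound for $\delta$, and shows that exhibiting a violation can cost $\ln^2S$ times more than detecting it.

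\bigskip\noindent{\bf Related work.}
Gilbert and McMillan \cite{GM18} studied \eqref{eq:test} with $\eta=0$. They proved an upper bound $O(e^{2\eps}S/\alpha^2)$ and, for small $\eps$, a lower bound $\max\{S^{1-o(1)},\alpha^{-2}\}$. The estimator of \cite{LO19} gives the best earlier upper bound that we know for this case. Neither rate depends on $\delta_0$. Shi, Wang and Ma \cite{SWM26} test one trade-off curve against another by scanning a class of events. Their separation condition is local and can exploit slack between the curves. Its noise level on an unstructured alphabet is $S\ln n/n$, and their sharpness result concerns monotone likelihood ratios. Many practical auditors also search for a violating event \cite{DWW18,BSBV21,Kos26}.

At $\eps_0=\eps_1=0$, problem \eqref{eq:test} is tolerant closeness testing. Canonne, Jain, Kamath and Li \cite{CJKL22} solved it up to a logarithmic factor, and \cite{KMWB25} treats Gaussian analogues. In that problem the cost falls polynomially with $\delta_0$, and the dual problem asks for a polynomial inside a wedge. Our approximation problem is a one-sided version of that dual.

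The closest precedent for the exponent three is a lower bound. Using a moment construction of Juditsky and Nemirovski \cite{JN02}, Blanchard, Carpentier and Gutzeit \cite{BCG18} showed that testing whether a Gaussian mean in $\mathbb R^d$ lies in an orthant requires Euclidean separation $\sqrt{d/(n\ln^3d)}$. Their upper bound is $\sqrt{d/n}$. We show that a saving of this size is attained in \eqref{eq:test}, and determine how it depends on $\delta_0$ and $\eta$.

Several of our tools are borrowed. Unbiased estimation of a band-limited approximation goes back to \cite{LNS99}. The factorization of $p-q$ through square roots comes from \cite{JHW18} and is used in \cite{LO19}. Our function $\kappa$ is a power of a shifted transform of the Kaiser window \cite{KS80}. Obtaining priors from duality and complex analysis follows Polyanskiy and Wu \cite{PW19}.

\bigskip\noindent{\bf Notations.}
The letters $c,C$ denote positive universal constants that may change from line to line. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants. We set $1/0=\infty$ and $\sinc z=(\sin z)/z$, and abbreviate $d_t=d_t(P\|Q)$. The Chebyshev polynomial of degree $K$ is $T_K$. We write $\langle g_t\rangle$ for the average of $g_t$ over $t\in[\eps_0,\eps_1]$, which is $g_{\eps_0}$ when $\eta=0$.

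\section{Testing differential privacy guarantees from samples}

\subsection{Achieving optimal sample complexity with a one-sided approximation}

An estimator must approximate $[p-e^tq]^+$ well on both sides of its kink. A test may overstate this function by a factor of about $\delta_1/\delta_0$ where it is positive, because under $\cH_0$ those symbols contribute at most $\delta_0$. We will see that allowing a factor $e^{O(K)}$ lets the approximation turn $K$ times more sharply at the kink.

We write $p-e^tq$ as a product $uv$ of a difference and a sum of square roots, and approximate $[uv]^+$. For an integer $K\ge1$, define
\begin{align*}
\kappa(u)&=\sinc^8\sqrt{u(u-K)},\qquad I=\int_{\mathbb R}\kappa,\qquad \Phi(u)=\frac1I\int_{-\infty}^u\kappa,\\
G(u,v)&=\Phi(u)\Phi(v)+2\kappa(u)\Phi(v)+2\Phi(u)\kappa(v),\\
H_K(u,v)&=uv\big(G(u,v)+G(-u,-v)\big)+2\,T_K\Big(1+\frac{uv}{K^2}\,\sinc^2\sqrt{\frac{u^2+v^2}{2K^2}}\Big).
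\end{align*}
Since $\sinc$ is even, these functions extend to entire functions. The function $\kappa$ is at least one on $[0,K]$, and decays on the scale $1/K$ to the left of zero. The Chebyshev term handles symbols of very small probability. The approximation error is measured by
\[
B_K(u,v)\;\triangleq\;1+\frac{v}{K(1+K|u|)^2}.
\]

\begin{lemma}\label{lem:approx}
There are universal constants $A\ge2$ and $C$ such that, for all $K\ge1$ and all real $|u|\le v$,
\begin{gather}
[uv]^+-CB_K(u,v)\;\le\;H_K(u,v)\;\le\;A^{K-1}[uv]^++CB_K(u,v),\label{eq:sandwich}\\
\big|H_K(u,v)-[uv]^+\big|\;\le\;C^KB_1(u,v).\label{eq:twosided}
\end{gather}
On $\mathbb C^2$ we have $H_K(u,v)=H_K(v,u)=H_K(-u,-v)$, and $e^{-9(|u|+|v|)}H_K(u,v)$ is bounded.
\end{lemma}

The proof is in Section~\ref{sec:pf_approx}. For a small universal constant $c_1$, let
\[
L=\lceil c_1\ln S\rceil,\qquad N=Lne^{-\eps_0},\qquad
h_{K,t}(p,q)=\frac1N H_K\big(\sqrt{Np}-\sqrt{Ne^tq},\ \sqrt{Np}+\sqrt{Ne^tq}\big).
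\]
By the symmetries of $H_K$, the last expression is even in each square root. So $h_{K,t}$ is entire in $(p,q)$. For an entire function $f(p,q)=\sum f_{jk}p^jq^k$, define the finite sum
\[
\widehat f(X,Y)=\sum_{j\le X,\ k\le Y}\frac{f_{jk}}{n^{j+k}}\,\frac{X!}{(X-j)!}\,\frac{Y!}{(Y-k)!}.
\]
Our statistic is
\begin{equation}\label{eq:stat}
\hd_K\;\triangleq\;\sum_{i=1}^S\big\langle\,\widehat h_{K,t}(X_i,Y_i)\,\big\rangle .
\end{equation}
Averaging over $t$ exploits the gap $\eta$, since a heavy symbol is near the kink for only a few values of $t$. The same formula serves all symbols, so the samples need not be split to identify regimes.

\begin{algorithm}[h]
\caption{Test of a claimed DP guarantee}\label{algo}
\begin{algorithmic}
\STATE {\bf Input:} claim $(\eps_0,\delta_0)$, violation $(\eps_1,\delta_1)$, expected sample size $n$, counts $(X_i,Y_i)_{i\le S}$
\STATE $\eps_1\gets\min\{\eps_1,\eps_0+1\}$
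\STATE $K\gets$ the largest integer in $[1,L]$ with $A^{K-1}\delta_0\le\delta_0+\alpha/2$
\STATE Compute $\hd_K$ from \eqref{eq:stat}
\STATE {\bf Output:} $\cH_1$ if $\hd_K>\delta_0+3\alpha/4$, and $\cH_0$ otherwise
\end{algorithmic}
\end{algorithm}

\subsection{Minimax optimal upper bound}\label{sec:ub}

Increasing $K$ trades additive error for multiplicative error, and the multiplicative error occurs on one side only.

\begin{thm}\label{thm:ub}
Let $0\le\eta\le1$ and $n>0$, and put
\[
\rho_K=\frac SN+\min\Big\{\frac1K\sqrt{\frac SN},\ \frac{S}{K^2\eta N}\Big\}.
\]
For every $P$ and $Q$, with probability at least $0.9$, all $K\in\{1,\ldots,L\}$ satisfy
\[
d_{\eps_1}-C\sqrt{d_{\eps_1}/n}-C\rho_K\;\le\;\hd_K\;\le\;A^{K-1}d_{\eps_0}+C\sqrt{d_{\eps_0}/n}+C\rho_K .
\]
\end{thm}

\begin{coro}\label{coro:ub}
For all values of the parameters, if $n\ge C\Psi$ then Algorithm~\ref{algo} has both error probabilities at most $0.1$.
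\end{coro}

Both results are proved in Section~\ref{sec:pf_ub}.

\subsection{Matching minimax lower bound}\label{sec:lb}

\begin{thm}\label{thm:lb}
There is a universal $c_0\in(0,1/4]$ such that $n^*\gtrsim\Psi$ whenever $\delta_1\le1/2$ and $\alpha\le c_0\min\{1,\eps_0\}$.
\end{thm}

The proof, in Section~\ref{sec:pf_lb}, gives the first term of $\Psi$ even when $P$ is known. Some condition on $\eps_0$ is necessary. At $\eps_0=\eps_1=\delta_0=0$ the problem is closeness testing, for which $O(S^{2/3})$ samples suffice at fixed $\alpha$ \cite{CDVV14}.

A private mechanism satisfies its guarantee in both directions. Let $n^*_{\rm sym}$ be the sample complexity of \eqref{eq:test} with $d_\eps(P\|Q)$ replaced by $\max\{d_\eps(P\|Q),d_\eps(Q\|P)\}$. The answer is unchanged when $\eps_0$ is bounded away from zero.

\begin{coro}\label{coro:sym}
Let $w=1-e^{-\eps_0}$. If $\delta_1\le c_0w/2$, then $w^2\Psi\lesssim n^*_{\rm sym}\lesssim\Psi$.
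\end{coro}

\section{Measuring and exhibiting violations of differential privacy}\label{sec:conseq}

Take $\eps_0=\eps_1=\eps$, and let $r=\sqrt{S/N}\asymp\sqrt{e^\eps S/(n\ln S)}$. This is the estimation error in \cite{LO19}. Subtracting it from an estimate guarantees a positive lower confidence bound only when $d_\eps\gtrsim r$. Using all the statistics $\hd_K$ together, we can go below this level without fixing a claim in advance.

\begin{coro}\label{coro:lcb}
There is a statistic $\underline d$ such that, for every $P$ and $Q$, with probability at least $0.9$ we have $\underline d\le d_\eps$, and also
\[
\underline d\;\ge\;d_\eps\exp(-Cr/d_\eps)\qquad\text{if}\qquad d_\eps\ge C\Big(r^2+\frac r{\ln S}\Big).
\]
\end{coro}

A violation of pure DP is usually reported by giving an event $E$ with $P(E)>e^\eps Q(E)$, as in the experiments of \cite{DWW18,LO19}. Algorithm~\ref{algo} gives no such event, and at its sample size this is unavoidable.

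\begin{thm}\label{thm:witness}
Let $S\ge20$ and $0<\delta\le c\min\{\eps,1/\ln S\}$. Suppose a procedure outputs a set $E$ such that $P(E)>e^\eps Q(E)$ with probability at least $2/3$ whenever $d_\eps(P\|Q)\ge\delta$. Then $n\gtrsim e^\eps S/(\delta^2\ln S)$.
\end{thm}

If also $\delta\le1/\ln^2S$, then Corollary~\ref{coro:ub} detects the violation with $O(e^\eps S/(\delta^2\ln^3S))$ samples. So every auditor that works by finding a violating event is suboptimal here by a factor of at least order $\ln^2S$.

\section{Proof}

\subsection{Auxiliary lemmas}

\subsubsection{Lemmas on Poisson distribution}

\begin{lemma}\label{lem:tv}
$\TV(\Poi(s),\Poi(s'))\le|\sqrt s-\sqrt{s'}|\le|s-s'|/\sqrt s$.
\end{lemma}
\begin{proof}
The Hellinger affinity is $b=e^{-(\sqrt s-\sqrt{s'})^2/2}$, and $\TV\le\sqrt{1-b^2}$.
\end{proof}

The next lemma is a form of Parseval's identity for Charlier polynomials.

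\begin{lemma}\label{lem:fock}
Let $f$ be entire of exponential type on $\mathbb C^2$, with real Taylor coefficients. Let $(X,Y)\sim\Poi(np)\times\Poi(nq)$. Put $p'=p+\sqrt{p/n}\,Z_1$ and $q'=q+\sqrt{q/n}\,Z_2$, where $Z_1,Z_2$ are independent standard complex Gaussians with $\E|Z_j|^2=1$. Then
\[
\E\widehat f(X,Y)=f(p,q),\qquad \E\widehat f(X,Y)^2\le\E|f(p',q')|^2 .
\]
\end{lemma}
\begin{proof}
By Cauchy's estimates, $\sum|f_{jk}||z_1|^j|z_2|^k$ grows at most exponentially. Unbiasedness follows from the Poisson factorial moments and Fubini's theorem. For real $\theta,\theta'$,
\[
\E(1+\theta)^X(1+\theta')^X=e^{np(\theta+\theta'+\theta\theta')}=\E\, e^{n\theta p'+n\theta'\overline{p'}},
\]
and the same holds for $Y$. Comparing coefficients gives the second claim, with equality, for polynomials. Apply this to the Taylor polynomials of $f$, using Fatou's lemma on the left and dominated convergence on the right.
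\end{proof}

\subsubsection{Lemmas on entire functions}

\begin{lemma}\label{lem:pl}
Let $f$ be entire with $e^{-9|z|}f(z)$ bounded. If $|f(x)|\le W(1+|x|)^3$ on $\mathbb R$, then $|f(z)|\le3We^{12|z|}$ on $\mathbb C$.
\end{lemma}
\begin{proof}
In the upper half-plane, $f(z)/(z+i)^3$ has exponential type at most $9$, and it is bounded by $3W$ on $\mathbb R$. By the Phragm\'en--Lindel\"of theorem \cite[Theorem 6.2.4]{Boa54}, it is bounded by $3We^{9\,{\rm Im}\,z}$. Now use $|z+i|\le e^{|z|}$. The lower half-plane is symmetric.
\end{proof}

\begin{lemma}\label{lem:slit}
Let $F$ be entire and $k\ge1$. Suppose $|F(z)|\le e^{11k}$ for $|z|\le k^2$, and $|F(-x)|\le(1+x)^4$ for $x\ge0$. Then $|F(1)|\le C_0\triangleq2^8e^{44/\pi}$.
\end{lemma}
\begin{proof}
Consider $g(w)=F(w^2)/(1+w)^8$ on the half-disc $\{|w|\le k,\ {\rm Re}\,w\ge0\}$. We have $|g|\le1$ on the diameter and $|g|\le e^{11k}$ on the arc. The bounded harmonic function $\frac2\pi\arg\frac{k+iw}{k-iw}$ is zero on the diameter and one on the arc. The maximum principle gives $\ln|g(1)|\le11k\cdot\frac4\pi\arctan\frac1k\le44/\pi$.
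\end{proof}

\subsection{Proof of Theorem~\ref{thm:ub}}\label{sec:pf_ub}

Write $u_{i,t}=\sqrt{Np_i}-\sqrt{Ne^tq_i}$, $v_{i,t}=\sqrt{Np_i}+\sqrt{Ne^tq_i}$ and $\bar d=\langle d_t\rangle$. Then $u_{i,t}v_{i,t}=N(p_i-e^tq_i)$.

\bigskip\noindent{\bf Bias.}
Dropping indices, we have both $v=2\sqrt{Np_i}-u$ and $v=u+4|\partial u/\partial t|$. Also $u$ is monotone in $t$, and $\int_{\mathbb R}(1+K|u|)^{-2}du=2/K$. The two expressions for $v$ therefore give
\begin{equation}\label{eq:avgB}
\langle B_K(u_{i,t},v_{i,t})\rangle\;\le\;2+\min\Big\{\frac{2\sqrt{Np_i}}K,\ \frac8{K^2\eta}\Big\}.
\end{equation}
Since $\sum_i\sqrt{p_i}\le\sqrt S$, the sum over $i$ is at most $8N\rho_K$. By \eqref{eq:sandwich} and Lemma~\ref{lem:fock},
\begin{equation}\label{eq:bias}
\bar d-C\rho_K\;\le\;\E\,\hd_K\;\le\;A^{K-1}\bar d+C\rho_K .
\end{equation}

\bigskip\noindent{\bf Variance.}
Let $\chi_{i,t}=\ind(p_i>e^tq_i)$, and decompose $\hd_K=U+R_K$, where
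\[
U=\frac1n\sum_i\langle\chi_{i,t}(X_i-e^tY_i)\rangle .
\]
The remainder is controlled by the following lemma, proved in Section~\ref{sec:pf_var}. Its constant does not depend on $c_1$.

\begin{lemma}\label{lem:var}
For $K\le L$ and $t\in[\eps_0,\eps_0+1]$,
\[
\E\Big(\widehat h_{K,t}(X_i,Y_i)-\chi_{i,t}\frac{X_i-e^tY_i}n\Big)^2\;\le\;\frac{C^L}{N^2}\,B_1(u_{i,t},v_{i,t})^2 .
\]
\end{lemma}

Use independence over $i$, Minkowski's inequality in $t$, and \eqref{eq:avgB} with $K=1$. This gives
\[
\Var(R_K)\le\frac{C^L}{N^2}\big(S+\min\{N,S/\eta^2\}\big)\le\frac{C^L\rho_1^2}S .
\]
As $\rho_1\le L^2\rho_K$, we get $\sum_{K\le L}\Var(R_K)/\rho_K^2\le C_2^L/S$ for a universal $C_2\ge e$. Fix $c_1=1/\ln C_2$. Then the sum is at most $C_2$, and $L^3\lesssim S$.

For the linear part, put $\theta_i=\langle\chi_{i,t}\rangle$, $\theta_i'=\langle e^t\chi_{i,t}\rangle\le e^{\eps_1}\theta_i$ and $\Gamma=e^{\eps_0}\sum_i\theta_i^2q_i$. We have $\Gamma\le1$, because $\theta_i>0$ implies $e^{\eps_0}q_i<p_i$. From $\theta_ip_i=\langle[p_i-e^tq_i]^+\rangle+\theta_i'q_i$ we obtain
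\[
\Var(U)=\frac1n\sum_i(\theta_i^2p_i+\theta_i'^2q_i)\le\frac{\bar d}n+\frac{2e^{2\eps_1}}n\sum_i\theta_i^2q_i\le\frac{\bar d}n+\frac{2e^2L\Gamma}N .
\]
By Chebyshev's inequality, with probability at least $0.9$, all $K\le L$ satisfy
\begin{equation}\label{eq:dev}
|\hd_K-\E\,\hd_K|\le C\rho_K+C\sqrt{\bar d/n}+C\sqrt{L\Gamma/N}.
\end{equation}

\bigskip\noindent{\bf Combining the bounds.}
When $\Gamma$ is large, $\bar d$ is far from both $d_{\eps_0}$ and $d_{\eps_1}$. Indeed, $[p_i-e^tq_i]^+$ decreases at rate at least $e^{\eps_0}q_i$ on $[\eps_0,\eps_0+\theta_i\eta]$. Integrate this rate against the weights $(t-\eps_0)/\eta$ and $(\eps_1-t)/\eta$, and sum over $i$. The result, which is trivial for $\eta=0$, is
\begin{equation}\label{eq:slack}
d_{\eps_1}+\eta\Gamma/2\;\le\;\bar d\;\le\;d_{\eps_0}-\eta\Gamma/2 .
\end{equation}
Using either $\Gamma\le1$ or the AM--GM inequality, and then $L\lesssim S/K^2$, we have
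\[
C\sqrt{L\Gamma/N}\;\le\;\frac{\eta\Gamma}4+C'\min\Big\{\sqrt{\frac LN},\ \frac L{N\eta}\Big\}\;\le\;\frac{\eta\Gamma}4+C''\rho_K .
\]
The upper bound of the theorem now follows from \eqref{eq:bias}, \eqref{eq:dev} and \eqref{eq:slack}. For the lower bound, let $g=\bar d-d_{\eps_1}$. Then $\eta\Gamma/4\le g/2$, and
\[
C\sqrt{\bar d/n}\le C\sqrt{d_{\eps_1}/n}+g/2+C^2/(2n).
\]
Since $1/n\le L/N\lesssim\rho_K$, the proof is complete. \qed

\subsubsection{Proof of Lemma~\ref{lem:approx}}\label{sec:pf_approx}

The symmetries are immediate. From $|\sinc z|\le e^{|z|}$ we get $|\kappa(u)|\le e^{8|u|+4K}$. The Chebyshev term is bounded by a polynomial in $|u|,|v|$ times $e^{\sqrt2(|u|+|v|)}$. This gives the growth bound. From now on all variables are real.

\bigskip\noindent{\bf The functions $\kappa$ and $\Phi$.}
We have $\kappa(u)=\kappa(K-u)\ge0$ and $1-\Phi(u)=\Phi(K-u)$. On $[0,K]$, $\kappa=(\sinh s/s)^8$ with $s=\sqrt{u(K-u)}\le K/2$, so $1\le\kappa\le e^{4K}$. For $u\le0$ we have $u(u-K)\ge K|u|$. The bound $\sinc^2s\le2/(1+s^2)$ then gives
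\begin{equation}\label{eq:tail}
\kappa(u)\le\frac{16}{(1+K|u|)^4},\qquad I\,\Phi(u)\le\frac6{(1+K|u|)^3}\qquad(u\le0).
\end{equation}
As $\kappa$ is bounded on $\mathbb R$ and has exponential type $8$, Bernstein's inequality \cite[Theorem 11.1.2]{Boa54} gives $|\kappa'|\le8\max\kappa$. Hence
\begin{equation}\label{eq:I}
8I\ge\max\kappa\ge\kappa(K/2)\ge(1+K^2/24)^8 .
\end{equation}
Also $I\ge K\ge1$.

\bigskip\noindent{\bf The function $G$.}
Put $\omega(u)=(1+K|u|)^{-3}$. Clearly $0\le G\le C^K$. We claim:
\begin{itemize}
\item[(a)] if $u\le0$, then $G(u,v)\le C\omega(u)$ for every $v$;
\item[(b)] if $0\le u\le v$ and $v\ge K$, then $G(u,v)\ge1-C\omega(u)$;
\item[(c)] if $0\le u\le v$, then $|G(u,v)-1|\le C^K\omega(u)$.
\end{itemize}
For (a), \eqref{eq:I} gives $G\le17I\Phi(u)+2\kappa(u)$, and we apply \eqref{eq:tail}.

Suppose $0\le u\le K$. Then (b) holds because $2\kappa(u)\Phi(v)\ge2\Phi(K/2)=1$, and (c) holds because $\omega(u)\ge(1+K^2)^{-3}$.

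Suppose $K\le u\le v$. By reflection and \eqref{eq:tail},
\[
-\frac{12}{I(1+u-K)^3}\;\le\;-2\Phi(K-u)\;\le\;G-1\;\le\;2\kappa(u)+2\kappa(v)\;\le\;\frac{64}{(1+u-K)^3}.
\]
We have $1+Ku\le(1+K^2)(1+u-K)$, and $(1+K^2)^3\lesssim I$ by \eqref{eq:I}. This proves (b) and (c).

\bigskip\noindent{\bf The Chebyshev term.}
Write it as $2T_K(1+z)$. Then $|z|\le\min\{1,|uv|\}$, because $|uv|\le(u^2+v^2)/2$. If $uv\le0$, then $z\in[-1,0]$ and $|T_K(1+z)|\le1$. If $uv\ge0$, convexity of $T_K$ on $[1,2]$ gives
\[
1+K^2z\le T_K(1+z)\le1+4^Kz .
\]
If $0\le u\le v\le K$, the argument of $\sinc$ is at most one. Then $K^2z\ge uv/2$, and so $2T_K(1+z)\ge uv$.

\bigskip\noindent{\bf Conclusion.}
Let $|u|\le v$. Then $|uv|\,\omega(u)\le B_K\le B_1$. By (a) and symmetry, $G(-u,-v)\le C\omega(v)\le C\omega(u)$. If $u\le0$, it follows that $|H_K|\le CB_K$, which gives both claims.

If $u\ge0$, all terms of $H_K$ are nonnegative. The lower bound in \eqref{eq:sandwich} follows from (b) when $v\ge K$, and from the Chebyshev term when $v\le K$. Claim (c) gives \eqref{eq:twosided}, and hence the upper bound in \eqref{eq:sandwich} for $K=1$. For $K\ge2$, we have $H_K\le C^Kuv+2\le(C^2)^{K-1}uv+2$. \qed

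\subsubsection{Proof of Lemma~\ref{lem:var}}\label{sec:pf_var}

Drop the indices, so that $\chi=\ind(u>0)$, and write $B=B_1(u,v)$. Define
\[
F(a_1,a_2)=H_K(u',v')-\chi u'v',\qquad u'=u+a_1,\quad v'=v+a_2 .
\]
First let $a_1,a_2$ be real, with $s=\max|a_j|$. The larger of $|u'|,|v'|$ is at most $v+s$, and the smaller is at least $|u|-s$. By \eqref{eq:twosided} and the symmetries of $H_K$,
\[
|H_K(u',v')-[u'v']^+|\le C^K(1+s)^2B .
\]
The difference $[u'v']^+-\chi u'v'$ vanishes if $s<|u|$. Otherwise its absolute value is at most $2s(v+s)\le2(1+s)^3B$. Thus $|F|\le C^KB(1+|a_1|)^3(1+|a_2|)^3$ on $\mathbb R^2$. Applying Lemma~\ref{lem:pl} in each variable in turn gives
\[
|F(a_1,a_2)|\le C^KB\,e^{12(|a_1|+|a_2|)}\qquad\text{on }\mathbb C^2 .
\]
Now apply Lemma~\ref{lem:fock} to $f(p',q')=h_{K,t}(p',q')-\chi(p'-e^tq')$. For the square root with nonnegative real part, $|\sqrt{p'}+\sqrt p|\ge\sqrt p$. Hence $|\sqrt{p'}-\sqrt p|\le|Z_1|/\sqrt n$, and likewise for $q'$. Since $Ne^t/n\le eL$, we have $f(p',q')=F(a_1,a_2)/N$ with $|a_j|\le\sqrt{eL}\,(|Z_1|+|Z_2|)$. The lemma follows from $K\le L$ and $\E e^{b|Z_j|}\le2e^{b^2/2}$. \qed

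\subsubsection{Proof of Corollary~\ref{coro:ub}}

Lowering $\eps_1$ to $\eps_0+1$ enlarges $\cH_1$ and changes $\Psi$ by at most a factor of two. So assume $\eta\le1$. The chosen $K\ge1$ satisfies either $K=L$ or $A^K>\delta_1/(2\delta_0)$. Hence $K\gtrsim\ell$.

Let $C$ be the constant of Theorem~\ref{thm:ub}. If $n$ is a large enough multiple of $\Psi$, then $C\rho_K\le\alpha/16$ and $C\sqrt{\delta_1/n}\le\alpha/16$. The second bound also makes $x-C\sqrt{x/n}$ increasing for $x\ge\delta_1$. On the event of the theorem, $\hd_K\le\delta_0+5\alpha/8$ under $\cH_0$, and $\hd_K\ge\delta_0+7\alpha/8$ under $\cH_1$. \qed

\subsection{Proof of Theorem~\ref{thm:lb}}\label{sec:pf_lb}

Poisson samples can be thinned. So $n^*\ge n$ whenever two priors, supported on $\cH_0$ and $\cH_1$, give laws of the data at total variation distance less than $1/3$.

\bigskip\noindent{\bf The parametric term.}
Take $Q=[0,1]$ and $P=[\delta_j,1-\delta_j]$, padded with zeros. Then $d_t=\delta_j$ for all $t\ge0$. By Lemma~\ref{lem:tv}, the distance between the two laws is at most $2\alpha\sqrt{n/\delta_1}$. Hence $n^*\gtrsim\delta_1/\alpha^2$.

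\bigskip\noindent{\bf Bounded alphabets.}
Let $\gamma=\min\{1,4\alpha+\eta\}$ and $\pi=\alpha/\gamma\in[\alpha,1/4]$. Take $P=[\pi,\delta_0,1-\pi-\delta_0]$ and $Q=[b_j,0,1-b_j]$, with $b_0=e^{-\eps_0}\pi$ and $b_1=e^{-\eps_1}(\pi-\alpha)$. These pairs lie in $\cH_0$ and $\cH_1$ respectively, and $0\le b_0-b_1\le2e^{-\eps_0}\alpha$. Lemma~\ref{lem:tv} bounds the distance by $4\sqrt{ne^{-\eps_0}\alpha\gamma}$. So $n^*\gtrsim e^{\eps_0}/(\alpha\gamma)$, which proves the theorem for $S$ below any universal constant.

\bigskip\noindent{\bf Constructing two prior distributions.}
From now on $S$ is large, and $\Lambda=\ln S$. We use two sets of parameters.

\smallskip\noindent{\bf Case 1:} $\lambda=a=1/\Lambda$, $y_*=0$ and $\beta=0$.

\smallskip\noindent{\bf Case 2:} for given $\gamma\in(0,1]$ and $k\in[1,\Lambda]$,
\[
\lambda=\frac1{k^2\gamma^2\Lambda},\qquad a=\gamma\lambda,\qquad y_*=\lambda(1-\gamma)^2,\qquad \beta=e^{-k}\,\ind(k<\Lambda).
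\]
In both cases $a\le\lambda$ and $a^2\le\lambda/\Lambda$. For a measure $\nu$ on $[0,\infty)$, let $\Pi\nu=\int\Poi(y)\,\nu(dy)$. The next lemma is proved in Section~\ref{sec:pf_prior}.

\begin{lemma}\label{lem:prior}
There is a universal $C_1\ge1$ such that, for $S$ above a universal constant and in either case, there are probability measures $\nu_0,\nu_1$ on $[0,\infty)$ with
\begin{gather*}
\|\Pi\nu_0-\Pi\nu_1\|_1\le C_1/S^2,\qquad \nu_1(\{y_*\})\ge1/C_1,\\
\int[\lambda-y]^+d\nu_0\le C_1\beta a,\qquad \int(y-\lambda)^2d\nu_j\le C_1a^2\quad(j=0,1).
\end{gather*}
\end{lemma}

Put $D=4C_1$ and $M=S-2$. In Case 2 choose
\[
\gamma=4D(\alpha+\eta),\qquad k=\min\{\Lambda,\ \ln(100C_1D\delta_1/\delta_0)\}\lesssim\ell .
\]
We use Case 2 only if $\gamma\le1$. Otherwise the bracket in \eqref{eq:main} is bounded, and Case 1 will suffice. For small $c_0$, both cases satisfy
\begin{equation}\label{eq:cond}
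D\alpha\lambda/a\le1/4,\qquad \lambda-e^\eta y_*\ge a,\qquad 100C_1D\beta\le\delta_0/\delta_1 .
\end{equation}
In Case 2 the middle inequality holds because $e^\eta(1-\gamma)\le1$. Set
\[
n=\frac{e^{\eps_0}Ma}{D\alpha}.
\]
This is of order $e^{\eps_0}S/(\alpha\Lambda)$ in Case 1, and at least of order $e^{\eps_0}S/(\alpha(\alpha+\eta)\ell^2\Lambda)$ in Case 2. It remains to show that $n^*\ge n$.

Under prior $j$, draw $y_1,\ldots,y_M$ independently from $\nu_j$. Let
\[
(p_i,q_i)=(e^{\eps_0}\lambda/n,\ y_i/n)\quad(i\le M),\qquad (p_{S-1},q_{S-1})=([\delta_0-\alpha]^+,\ 0),
\]
and give the remaining masses to symbol $S$. The vector $P$ is deterministic. It is a distribution because $\sum_{i\le M}p_i=D\alpha\lambda/a\le1/4$.

\bigskip\noindent{\bf Separation conditions.}
Let $m_j$ be the mean of $\nu_j$, so $|m_j-\lambda|\le\sqrt{C_1}\,a$. Let $E_j$ be the event that $|\sum_iy_i-Mm_j|\le10\sqrt{C_1M}\,a$ and that
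\[
\sum_i[\lambda-y_i]^+\le100C_1\beta Ma\quad(j=0),\qquad \#\{i:y_i=y_*\}\ge\frac M{2C_1}\quad(j=1).
\]
By the inequalities of Chebyshev and Markov, $E_j$ has probability at least $0.98$. On $E_j$, for small $c_0$,
\[
\Big|\sum_{i\le M}(e^{\eps_0}q_i-p_i)\Big|\le11\sqrt{C_1}\,D\alpha\le\min\{1/4,\eps_0\}.
\]
So $Q$ is a distribution. Also $p_S\le e^{\eps_0}q_S$, because $e^{\eps_0}-1\ge\eps_0$. By \eqref{eq:cond},
\begin{align*}
d_{\eps_0}&\le[\delta_0-\alpha]^++\alpha\delta_0/\delta_1\le\delta_0&&\text{on }E_0,\\
d_{\eps_1}&\ge[\delta_0-\alpha]^++2\alpha\ge\delta_1&&\text{on }E_1 .
\end{align*}
Conditioning prior $j$ on $E_j$ therefore gives a prior on $\cH_j$.

\bigskip\noindent{\bf Total variation condition.}
Only $Y_1,\ldots,Y_M$ and $Y_S$ carry information. We first show that $Y_S$ carries little. The second moment of $\Pi\nu_j$ about $\lambda$ is at most $m_j+C_1a^2\lesssim\lambda$. By the Cauchy--Schwarz inequality,
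\[
|m_1-m_0|\lesssim\sqrt{\lambda\,\|\Pi\nu_0-\Pi\nu_1\|_1}\lesssim\sqrt\lambda/S .
\]
We have $M\lambda\le n/4$ and $n-Mm_0\ge n/2$. On either $E_j$,
\[
\Big|\sum_iy_i-Mm_0\Big|\lesssim\sqrt{M\lambda/\Lambda}+\sqrt\lambda\lesssim\sqrt{n/\Lambda}.
\]
By Lemma~\ref{lem:tv}, replacing $Y_S$ by an independent $\Poi(n-Mm_0)$ variable changes each law by $O(\Lambda^{-1/2})$. Removing the conditioning then changes each law by at most $0.02$. The resulting product laws are within $MC_1/S^2$ of each other. The total distance is at most $0.04+O(\Lambda^{-1/2})$, which is less than $1/3$ for large $S$. \qed

\subsubsection{Proof of Lemma~\ref{lem:prior}}\label{sec:pf_prior}

Let $W(y)=(1+|y-\lambda|/a)^2$. For a real sequence $\phi$ tending to zero, put $f(y)=e^{-y}\sum_{j\ge0}\phi_jy^j/j!$ and
\[
\|\phi\|_*=\max\Big\{S^{-2}\|\phi\|_\infty,\ \ \sup_{y\ge\lambda}\frac{|f(y)|}{W(y)},\ \ \beta\sup_{0\le y\le\lambda}\frac{|f(y)|}{W(y)}\Big\}.
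\]
We claim that $|f(y_*)|\le C_0\|\phi\|_*$. Assume $\|\phi\|_*\le1$. Then $|f(y)|\le e^{2\Lambda+|y|-{\rm Re}\,y}$ for complex $y$.

Let $y(z)=\lambda(1-z)$ in Case 1 and $y(z)=\lambda(1-\gamma z)^2$ in Case 2. Put $F(z)=f(y(z))$, so that $F(1)=f(y_*)$. For real $z$ we have $W(y(z))\le(1+|z|)^4$, and $y(z)\ge\lambda$ when $z\le0$. Hence $|F(-x)|\le(1+x)^4$ for $x\ge0$. By Lemma~\ref{lem:slit}, it suffices to show that $|F|\le e^{11k}$ on the disc $|z|\le k^2$.

\smallskip\noindent{\bf Case 1.}
Take $k=\Lambda$. On the disc $|y(z)|\le2\Lambda$, so $|F|\le e^{6k}$.

\smallskip\noindent{\bf Case 2.}
Here $|y(z)|-{\rm Re}\,y(z)=2({\rm Im}\,z)^2/(k^2\Lambda)$. So $|F|\le e^{4\Lambda}$ on the strip $|{\rm Im}\,z|\le k\Lambda$, which contains the disc. This suffices if $k=\Lambda$. If $k<\Lambda$, then $\beta=e^{-k}$, and $|F(z)/(z+i)^4|\le4e^k$ on $\mathbb R$. Hadamard's three-lines theorem gives
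\[
|F(z)/(z+i)^4|\le4e^k(e^{4\Lambda})^{k/\Lambda}=4e^{5k}\qquad(0\le{\rm Im}\,z\le k^2).
\]
As $1+k^2\le e^k$ and $F(\bar z)=\overline{F(z)}$, we get $|F|\le4e^{9k}\le e^{11k}$ on the disc. This proves the claim.

\smallskip
The map $\phi\mapsto(S^{-2}\phi,\ f/W,\ \beta f/W)$ is an isometry for $\|\cdot\|_*$ into a direct sum with the maximum norm. The three summands are the null sequences, the continuous functions on $[\lambda,\infty)$ vanishing at infinity, and the continuous functions on $[0,\lambda]$. Extend the functional $\phi\mapsto f(y_*)$ by the Hahn--Banach theorem. The Riesz representation theorem gives $b\in\ell_1$ and signed measures $\mu'$ on $[\lambda,\infty)$ and $\mu''$ on $[0,\lambda]$, each of norm at most $C_0$, such that
\[
f(y_*)=S^{-2}\sum_jb_j\phi_j+\int f\,d\mu,\qquad d\mu=\frac{d\mu'+\beta\,d\mu''}W .
\]
Let $\sigma_0=\mu^+$, and let $\sigma_1$ be $\mu^-$ plus a unit atom at $y_*$. Taking $\phi$ to be the unit vectors shows that $\|\Pi\sigma_1-\Pi\sigma_0\|_1\le C_0/S^2$. The mass of $\sigma_1$ lies in $[1,1+C_0]$. So the mass of $\sigma_0$ is at least $1/2$ once $S^2\ge2C_0$.

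Let $\nu_j$ be $\sigma_j$ normalized. Then $\|\Pi\nu_1-\Pi\nu_0\|_1\le2C_0/S^2$ and $\nu_1(\{y_*\})\ge1/(1+C_0)$. We also have $\int W\,d|\mu|\le2C_0$ and $\int_{[0,\lambda)}W\,d|\mu|\le C_0\beta$. The two remaining bounds follow from $|y-\lambda|\le aW$, $(y-\lambda)^2\le a^2W$ and $|y_*-\lambda|\le2a$. \qed

\subsubsection{Proof of Corollary~\ref{coro:sym}}

For the upper bound, run Algorithm~\ref{algo} in both directions and reject if either run rejects.

For the lower bound, given $(P,Q)$, let $P'=wP+(1-w)Q$. Samples of expected size $n$ from $(P',Q)$ can be simulated from samples of expected size $2n$ from $(P,Q)$. We have $d_{\eps_0}(Q\|P')=0$ and
\[
d_{\eps_j}(P'\|Q)=w\,d_{\eps_j'}(P\|Q),\qquad e^{\eps_j'}=(e^{\eps_j}-e^{-\eps_0})/w .
\]
So a symmetric test solves \eqref{eq:test} with the parameters $(\eps_j',\delta_j/w)$. Here $e^{\eps_0'}=e^{\eps_0}+1$, and the gap in $\delta$ is $\alpha/w$. The gap in $\eps$ satisfies $\eta'\le\eta/w$, since $e^{\eta'}-1\le(e^\eta-1)/w\le e^{\eta/w}-1$. The value of $\ell$ is unchanged. Theorem~\ref{thm:lb} applies and gives a bound of order at least $w^2\Psi$. \qed

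\subsection{Proof of Corollary~\ref{coro:lcb}}

For $\eta=0$ we have $\rho_K=r^2+r/K$ and $n^{-1/2}\le\sqrt{L/N}\lesssim\rho_K$. On the event of Theorem~\ref{thm:ub}, for a universal $C_3\ge1$,
\[
d_\eps-C_3\rho_K\le\hd_K\le A^{K-1}d_\eps+C_3\rho_K\qquad(K\le L).
\]
Let $\underline d=\max_{K\le L}A^{1-K}[\hd_K-C_3\rho_K]^+$. Then $A^{1-K}(d_\eps-2C_3\rho_K)\le\underline d\le d_\eps$ for every $K\le L$.

Suppose $d_\eps\ge8C_3(r^2+r/L)$, which forces $r\le1$. Put $x=8C_3r/d_\eps\le L$ and $K=\lceil x\rceil$. If $x\le1$, then $\underline d\ge d_\eps(1-x/2)\ge d_\eps e^{-x}$. If $x>1$, then $\underline d\ge A^{-x}d_\eps/2\ge(2A)^{-x}d_\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:witness}}

Form $M=\lfloor(S-1)/10\rfloor\ge S/20$ blocks of ten symbols. Mark one uniformly random symbol in each block, independently. Let $\gamma=20\delta\le1/2$. On the blocks set $p_i=1/(20M)$. Set $q_i=e^{-\eps}(1-\gamma)p_i$ on marked symbols, and $q_i=e^{-\eps}(1+\gamma)p_i$ on the others. Give the remaining masses to symbol $S$. Then $p_S\le e^\eps q_S$, because $e^\eps-1\ge8\delta$. Hence $d_\eps=\delta$. An event $E$ can satisfy $P(E)>e^\eps Q(E)$ only if more than half of its block symbols are marked.

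Let $\lambda=ne^{-\eps}/(20M)$, and suppose $n\le c\,e^\eps S/(\delta^2\ln S)$. Then $\gamma^2\lambda\ln S$ and $\gamma\ln S$ are both $O(c)$. By Bernstein's inequality for Poisson variables, with probability at least $0.9$ any two block counts $Y_i$ differ by at most
\[
\Delta=2\gamma\lambda+C(\sqrt{\lambda\ln S}+\ln S).
\]
Within a block, the posterior probability that $i$ is marked is proportional to $((1-\gamma)/(1+\gamma))^{Y_i}$. On the event above, these weights differ by a factor of at most $e^{3\gamma\Delta}\le2$, for small $c$. So each symbol is marked with posterior probability at most $1/5$. By Markov's inequality, any set chosen from the data then succeeds with posterior probability at most $2/5$. The overall success probability is at most $0.1+0.4<2/3$. \qed

\section{Conclusion}

The cost of a black-box audit depends on the claim, and \eqref{eq:main} gives this dependence up to universal constants. At a fixed $\eps$, estimating $\delta$ and comparing is optimal when the claimed and true values have the same order. For a strong claim, or when there is a gap in $\eps$, a one-sided approximation does better.

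Three questions remain. First, the constants in our construction are large, so its logarithmic gains are asymptotic, and we have not evaluated it numerically. A practical test would need a numerically optimized approximation. Second, our lower bound does not cover $\alpha\gg\eps_0$, where the problem must approach closeness testing. Third, Theorem~\ref{thm:witness} is only a lower bound, and we do not determine the exact cost of finding a violating event.

\begin{thebibliography}{KMWB25}
\bibitem[BCG18]{BCG18} G. Blanchard, A. Carpentier, and M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. {\em Electronic Journal of Statistics}, 2018. arXiv:1702.03760.
\bibitem[Boa54]{Boa54} R. P. Boas. {\em Entire Functions}. Academic Press, 1954.
\bibitem[BSBV21]{BSBV21} B. Bichsel, S. Steffen, I. Bogunovic, and M. Vechev. DP-Sniper: Black-box discovery of differential privacy violations using classifiers. In {\em IEEE Symposium on Security and Privacy}, 2021.
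\bibitem[CDVV14]{CDVV14} S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. In {\em SODA}, 2014.
\bibitem[CJKL22]{CJKL22} C. L. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. In {\em COLT}, 2022. arXiv:2106.13414.
\bibitem[DWW18]{DWW18} Z. Ding, Y. Wang, G. Wang, D. Zhang, and D. Kifer. Detecting violations of differential privacy. In {\em CCS}, 2018.
\bibitem[GM18]{GM18} A. Gilbert and A. McMillan. Property testing for differential privacy. arXiv:1806.06427, 2018.
\bibitem[JHW18]{JHW18} J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. {\em IEEE Transactions on Information Theory}, 2018.
\bibitem[JN02]{JN02} A. Juditsky and A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. {\em Annals of Statistics}, 2002.
\bibitem[KMWB25]{KMWB25} L. Kania, T. Manole, L. Wasserman, and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717, 2025.
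\bibitem[Kos26]{Kos26} A. Koskela. $f$-Differential privacy auditing without distributional assumptions. arXiv:2612.15603, 2026.
\bibitem[KS80]{KS80} J. F. Kaiser and R. W. Schafer. On the use of the $I_0$-sinh window for spectrum analysis. {\em IEEE Transactions on Acoustics, Speech, and Signal Processing}, 1980.
\bibitem[LNS99]{LNS99} O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. {\em Probability Theory and Related Fields}, 1999.
\bibitem[LO19]{LO19} X. Liu and S. Oh. Minimax rates of estimating approximate differential privacy. arXiv:1905.10335, 2019.
\bibitem[PW19]{PW19} Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
\bibitem[SWM26]{SWM26} K. Shi, Q. Wang, and C. Ma. When are trade-off functions testable from finite samples? arXiv:2605.10774, 2026.
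\end{thebibliography}

\end{document}
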